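# Prescribed Eigenvalues and Jordan Structures via Real Perturbation of a Main-Diagonal Submatrix of a Generic Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a real square matrix $K$ in which one main-diagonal block, of order $m$, may be changed by a real perturbation. We study which eigenvalues and Jordan structures can be prescribed when the target is fixed and $K$ is generic, of any order large enough to hold the target. Let $\omega_1\ge\omega_2\ge\cdots$ be the Weyr numbers of the target, collected over all its eigenvalues. If $m$ and all $\omega_i$ are even, a real target can be reached if and only if $\sum\omega_i^2\le m^2$ and $\omega_1+\omega_2\le m$. For arbitrary real targets a rounded form of this criterion is sufficient. For complex perturbations the criterion is exact without parity assumptions. In particular, a real block can prescribe $\lfloor m/2\rfloor^2$ eigenvalues closed under conjugation, and twice as many if none is real, while the generic limit is at most $m^2$. The results follow from theorems on static output feedback. They establish existence and do not give the least norm of the perturbation.

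## 1. Introduction

Consider a square matrix and a list of numbers that should become its eigenvalues. Malyshev [1] found the least perturbation that produces a given double eigenvalue, and Lippert [2] studied several eigenvalues. Gracia and Velasco [3] allowed only a southeast submatrix to change. Eslahchi and Kokabifar [4] treated $k\le m$ eigenvalues and any main-diagonal block of order $m$, assuming that a certain singular value is simple. Their perturbation is complex, although their applications involve real matrices and prescribe Jordan structure too. For real structured perturbations, feasibility at one multiple eigenvalue is expressed in [5] as a nonlinear system.

This paper asks what one real block is able to prescribe. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $K\in\mathbb F^{d\times d}$. Let $E$ consist of the $m$ columns of $I_d$ that mark the block. The perturbed matrix is $K+E\Delta E^T$.

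The target is a matrix $J\in\mathbb F^{k\times k}$ with $k\le d$. A matrix *carries* $J$ if it is similar to $J\oplus J'$, where $J'$ is possibly void and shares no eigenvalue with $J$. We say that the block *prescribes $J$ over $\mathbb F$* if, for generic $K\in\mathbb F^{d\times d}$, some $\Delta\in\mathbb F^{m\times m}$ makes $K+E\Delta E^T$ carry $J$. Throughout, *generic* means outside a proper algebraic subset, which may depend on the target.

Put
$$W_j(\lambda)=\dim\ker(J-\lambda I)^j,\qquad w_j(\lambda)=W_j(\lambda)-W_{j-1}(\lambda).$$
The *Weyr list* $\omega(J)$ consists of all nonzero $w_j(\lambda)$, with $\lambda\in\mathbb C$ and $j\ge1$. For diagonalizable $J$ it is the list of multiplicities.

For real $J$ we also form the *halved list* $h(J)$. Each pair $(\lambda,j)$ with $\operatorname{Im}\lambda\ge0$ and $w_j(\lambda)>0$ contributes as in the following table, and zeros are omitted. The last column is used in Section 3.

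| Case | Contribution to $h(J)$ | $b_j(\lambda)$ |
|---|---|---|
| $\lambda$ real | $a=\lceil W_j(\lambda)/2\rceil-\lceil W_{j-1}(\lambda)/2\rceil$, once | $2a$ |
| $\operatorname{Im}\lambda>0$, $w_j(\lambda)\ge2$ | $a=\lceil w_j(\lambda)/2\rceil$, twice | $2a$ |
| $\operatorname{Im}\lambda>0$, $w_j(\lambda)=1$ | $1$, once | $1$ |

A list $a_1\ge a_2\ge\cdots$, padded with zeros, *fits* $m$ if
$$\sum_i a_i^2\le m^2\qquad\text{and}\qquad a_1+a_2\le m.\tag{1}$$

**Theorem 1.1.** Let $m,k\le d$.

1. If $J$ is real and $h(J)$ fits $\lfloor m/2\rfloor$, then the block prescribes $J$ over $\mathbb R$.
2. If $J$ is real and $m$ and all entries of $\omega(J)$ are even, then the block prescribes $J$ over $\mathbb R$ if and only if $\omega(J)$ fits $m$.
3. The block prescribes $J$ over $\mathbb C$ if and only if $\omega(J)$ fits $m$. If it does not fit, then for generic real or complex $K$ no perturbation of the block produces a matrix carrying $J$.

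**Corollary 1.2.** Let $f$ be a real monic polynomial of degree $k\le d$ with $\rho$ distinct real roots of odd multiplicity. If
$$k+\rho\le2\lfloor m/2\rfloor^2,$$
then for generic real $K$ there is a real $\Delta$ such that $f$ divides the characteristic polynomial of $K+E\Delta E^T$. If $k>m^2$, then for generic $K$ there is no such $\Delta$.

Thus the number of eigenvalues that a real block can prescribe has order $m^2$, however large the generic matrix is.

The closest earlier work concerns the matrices $A+BXC$ of order $d$, with $X$ of size $m\times p$. Generically, every characteristic polynomial can be assigned over $\mathbb C$ when $d\le mp$ [6], and over $\mathbb R$ when $d<mp$ (Wang [7]). The real statement fails for $d=mp$ with $m,p$ even [8]. For unrestricted $d$, the classical real result places $m+p-1$ eigenvalues arbitrarily close to given values [9]. Byrnes [10] related real pole placement to the Lusternik–Schnirelmann category of Grassmannians. Rosenbrock [11] found the Jordan structures attainable when $C=I$, and [12] gives sufficient conditions for dynamic output feedback. We know of no published bound of order $m^2$ for real blocks that is independent of $d$, and no published real criterion like part 2.

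Several ideas in the proof are borrowed. The covering argument is that of [10]. The use of Pontryagin classes to solve doubled real Schubert problems is due to Fehér and Matszangosz [13]. The stratification in Lemma 2.3 follows Schofield [14], and Lemma 3.2 is the tangent space criterion used by Belkale [15]. Perturbing a singular closed-loop pencil is the idea behind Wang's theorem.

Section 2 derives and evaluates the necessary condition. Section 3 proves existence in the feedback setting. Section 4 returns to diagonal blocks, and Section 5 gives applications.

## 2. Multiplicities that a submatrix can provide

In this section and the next, we consider triples
$$(A,B,C)\in\mathbb F^{d\times d}\times\mathbb F^{d\times m}\times\mathbb F^{p\times d},\qquad 1\le m,p,k\le d.$$
Let $\mathcal S_{\mathbb F}(J)$ be the set of triples for which $A+BXC$ carries $J$ for some $X\in\mathbb F^{m\times p}$.

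Carrying $J$ is a finite set of rank conditions. Hence $\mathcal S_{\mathbb R}(J)$ is semialgebraic and $\mathcal S_{\mathbb C}(J)$ is constructible. Such a set contains the generic triple if it is dense. It lies in a proper algebraic subset if it has no interior.

**Definition 2.1.** A list $(a_i)$ of positive integers is *$(m,p)$-admissible* if there are $B_i\in\mathbb C^{a_i\times m}$ and $C_i\in\mathbb C^{p\times a_i}$ such that
$$\mathbb C^{m\times p}\longrightarrow\bigoplus_i\mathbb C^{a_i\times a_i},\qquad X\longmapsto(B_iXC_i)_i\tag{2}$$
is onto. The empty list is always admissible.

### 2.1. A lower bound for the size of the submatrix

**Lemma 2.2.** If $\mathcal S_{\mathbb R}(J)$ or $\mathcal S_{\mathbb C}(J)$ has an interior point, then $\omega(J)$ is $(m,p)$-admissible.

*Proof.* A nonempty real open set lies in no proper complex algebraic subset. So in either case $\mathcal S_{\mathbb C}(J)$ has an interior point. This set is contained in the image of
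$$(T,J',X,B,C)\longmapsto\bigl(T(J\oplus J')T^{-1}-BXC,\ B,\ C\bigr).$$
By Sard's theorem the derivative is onto at some point. There, the derivative of the first component with respect to $(T,J',X)$ is onto. Conjugate by $T$ and take the leading $k\times k$ block. We obtain matrices $B_0,C_0$ for which
$$(Y,X)\longmapsto YJ-JY+B_0XC_0\tag{3}$$
maps onto $\mathbb C^{k\times k}$.

In a basis adapted to the kernels of the matrices $(J-\lambda I)^j$, the matrix $J$ is block triangular with diagonal blocks $\lambda I_{w_j(\lambda)}$. Change these scalars slightly so that they become distinct. The map (3) stays onto, and the new matrix is diagonalizable with multiplicities $\omega(J)$. Diagonalize it and take the diagonal blocks in (3). The commutator disappears, leaving a surjection of the form (2). ∎

### 2.2. Evaluating the condition for a square submatrix

**Lemma 2.3.** A list is $(m,m)$-admissible if and only if it fits $m$.

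*Proof.* Suppose that (2) is onto. Then $\sum a_i^2\le m^2$, and all $B_i,C_i$ have rank $a_i$. If $a_1+a_2>m$, the row spaces of $B_1,B_2$ share a nonzero vector $y^T$, and the column spaces of $C_1,C_2$ share a nonzero vector $z$. Both $B_1XC_1$ and $B_2XC_2$ then determine $y^TXz$, which contradicts surjectivity.

Conversely, assume (1). Let $\mathcal G$ be the variety of tuples of subspaces $F_i,G_i\subset\mathbb C^m$ of dimensions $a_i$ and $m-a_i$. They stand for $\operatorname{im}C_i$ and $\ker B_i$. Put
$$\mathcal I=\{(X,(F_i,G_i)_i):\ XF_i\subset G_i\text{ for all }i\}.$$
It suffices to prove that $\dim\mathcal I\le\dim\mathcal G+m^2-\sum a_i^2$. Some fibre over $\mathcal G$, which is a kernel of (2), then has dimension at most $m^2-\sum a_i^2$.

Stratify $\mathcal I$ by $x=\dim\ker X$ and $x_i=\dim(F_i\cap\ker X)$. On a nonempty stratum:

- $X$ has $m^2-x^2$ parameters.
- Given $X$, the condition on $F_i$ has codimension $x_i(m-x-a_i+x_i)$.
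- Given $X$ and $F_i$, the condition on $G_i$ has codimension $a_i(a_i-x_i)$, and it requires $a_i-x_i\le m-a_i$.

The stratum therefore has dimension $\dim\mathcal G+m^2-\sum a_i^2+\delta$, where
$$\delta=\sum_i x_i(2a_i-m+x-x_i)-x^2.$$
We must show that $\delta\le0$. With $\tau=x/m$,
$$x_i(2a_i-m+x-x_i)=\tau^2a_i^2-(x_i-\tau a_i)^2-(1-\tau)x_i(m-2a_i).$$
Since $\tau^2\sum a_i^2\le x^2$, this gives
$$\delta\le-(1-\tau)\sum_i x_i(m-2a_i).\tag{4}$$

Put $e=2a_1-m$ and $y=\sum_{i\ge2}x_i$. By (1), $m-2a_i\ge e$ for $i\ge2$. If $e\le0$, every term of the sum in (4) is nonnegative. If $e>0$ and $y\ge x_1$, that sum is at least $e(y-x_1)\ge0$.

In the remaining case $y<x_1\le x$. We also have $e\le x_1$, because $a_1-x_1\le m-a_1$. Hence
$$\begin{aligned}\delta&\le e(x_1-y)+x(x_1+y)-x_1^2-x^2\\&\le x_1(x_1-y)+x(x_1+y)-x_1^2-x^2=-(x-x_1)(x-y)\le0.\qquad∎\end{aligned}$$

## 3. Prescribed Jordan structures

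For real $J$ and an integer $g\ge0$, let $h_g(J)$ be the part of $h(J)$ contributed by the pairs with $w_j(\lambda)>g$. Thus $h_0(J)=h(J)$.

**Theorem 3.1.** Let $m,p,k\le d$.

1. Let $J$ be real, $0\le g\le m$, and $u=g+\lfloor gd/m\rfloor\le p$. If $h_g(J)$ is $(\lfloor m/2\rfloor,\lfloor(p-u)/2\rfloor)$-admissible, then $\mathcal S_{\mathbb R}(J)$ contains the generic real triple.
2. Let $J$ be real, and let $m,p$ and all entries of $\omega(J)$ be even. Then $\mathcal S_{\mathbb R}(J)$ contains the generic real triple if and only if $\omega(J)$ is $(m,p)$-admissible.
3. The set $\mathcal S_{\mathbb C}(J)$ contains the generic complex triple if and only if $\omega(J)$ is $(m,p)$-admissible.

We first find a generalized feedback, which is a subspace. It may be infinite, produce excessive multiplicities, or give a singular pencil. We then remove these defects by approximation.

### 3.1. A real subspace meeting given subspaces

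All cohomology has rational coefficients. Let $Q$ be the quotient bundle on the Grassmannian $\mathrm{Gr}_p(\mathbb C^{m+p})$. If $\dim L=m$, the Schubert variety $\{H:\dim(H\cap L)\ge a\}$ has class
$$\theta_a=\det[c_{a+j-i}(Q)]_{i,j=1}^a$$
[16, Chapter 14]. This class vanishes on the complement of the variety.

We use the following standard property of cup products. If finitely many classes vanish on the respective members of an open cover, then their product is zero.

**Lemma 3.2.** If $(a_i)$ is $(m,p)$-admissible, then $\prod\theta_{a_i}\ne0$. Consequently, for any $m$-dimensional subspaces $L_i\subset\mathbb C^{m+p}$, some $p$-dimensional $H$ satisfies $\dim(H\cap L_i)\ge a_i$ for all $i$.

*Proof.* First take $L_i=\operatorname{im}C_i\oplus\ker B_i\subset\mathbb C^p\oplus\mathbb C^m$. In the chart where $H$ is the graph of $X$, the $i$th Schubert variety is given by $B_iXC_i=0$. By (2), these varieties meet transversally at $X=0$. They therefore still meet after small translations, and hence after generic translations. By Kleiman's theorem [17], generic translates meet properly. So $\prod\theta_{a_i}$ is the class of a nonempty effective cycle and is nonzero. The last assertion follows from the cup product property. ∎

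For a real vector bundle $V$, the odd Chern classes of $V\otimes\mathbb C$ vanish rationally. Put $\hat c_j(V)=c_{2j}(V\otimes\mathbb C)$, which is a Pontryagin class up to sign. By Borel's computation [18], replacing $c_j$ by $\hat c_j$ on the two tautological bundles defines a ring isomorphism
$$H^*(\mathrm{Gr}_\nu(\mathbb C^{\mu+\nu}))\longrightarrow H^*(\mathrm{Gr}_{2\nu}(\mathbb R^{2\mu+2\nu})).\tag{5}$$
Write $\hat\theta_a$ for the image of $\theta_a$. We call a complex subspace *real* if it has a real basis.

**Lemma 3.3.** Let $L\subset\mathbb C^{2\mu+2\nu}$ have dimension $2\mu$, let $1\le a\le\min(\mu,\nu)$, and put
$$\Omega_b=\{H\in\mathrm{Gr}_{2\nu}(\mathbb R^{2\mu+2\nu}):\dim(H_{\mathbb C}\cap L)<b\}.$$
Then $\hat\theta_1$ vanishes on $\Omega_1$, and $\hat\theta_a^2$ vanishes on $\Omega_{2a}$. If $L$ is real, then $\hat\theta_a$ itself vanishes on $\Omega_{2a}$.

*Proof.* On $\Omega_1$ the bundle $Q\otimes\mathbb C$ is isomorphic to the trivial bundle $L$. This proves the first claim.

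On $\Omega_{2a}$ the class $\det[c_{2a+j-i}(Q\otimes\mathbb C)]_{i,j=1}^{2a}$ vanishes, by restriction from the complex Grassmannian. Its entries with $j-i$ odd are zero. Grouping odd and even indices shows that it equals $\hat\theta_a^2$.

Now let $L$ be real. Let $Y\to\Omega_{2a}$ be the bundle of real $2a$-dimensional subspaces $T\subset H$. The natural map $T\to\mathbb R^{2\mu+2\nu}/L\cong\mathbb R^{2\nu}$ is never zero. So $(T^*\otimes\mathbb C)^{\oplus\nu}$ has a nowhere vanishing section, and
$$\hat c_a(T)^\nu=0.\tag{6}$$

Put $R=H^*(BU(\nu))$ and $R'=H^*(BU(a)\times BU(\nu-a))$. The ring $R'$ is free over $R$, and the Gysin map $\partial:R'\to R$ is $R$-linear. By the Porteous formula [16, §14.4], $\partial$ sends the $\nu$th power of the top Chern class of the first factor to $\pm\det[\bar c_{a+j-i}]_{i,j=1}^a$. Here $\bar c$ is the inverse of the total Chern class in $R$.

Map $R$ to $H^*(\Omega_{2a})$ using $\hat c(H)$, and map $R'$ to $H^*(Y)$ using $\hat c(T)$ and $\hat c(H/T)$. By (5) for the fibre and the Leray–Hirsch theorem,
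$$H^*(Y)=H^*(\Omega_{2a})\otimes_RR'.$$
Apply $1\otimes\partial$ to (6). Since $\hat c(H)^{-1}=\hat c(Q)$, the result is $\hat\theta_a=0$ on $\Omega_{2a}$. ∎

**Lemma 3.4.** Let $L_i\subset\mathbb C^{m+p}$ be finitely many subspaces of dimension $m$. Form a list and numbers $b_i$ by making one of the following choices for each $i$:

- enter $a_i$ once and put $b_i=2a_i$, which is allowed only if $L_i$ is real;
- enter $a_i$ twice and put $b_i=2a_i$;
- enter $1$ once and put $b_i=1$.

Let $U\subset\mathbb R^{m+p}$ have dimension at most $u\le p$. If the list is $(\lfloor m/2\rfloor,\lfloor(p-u)/2\rfloor)$-admissible, then some real $H\supset U$ of dimension $p$ satisfies $\dim(H_{\mathbb C}\cap L_i)\ge b_i$ for all $i$.

*Proof.* Put $\mu=\lfloor m/2\rfloor$ and $\nu=\lfloor(p-u)/2\rfloor$. Choose real subspaces $U\subset U'\subset U''$ with $\dim U'=p-2\nu$ and $\dim U''=p+2\mu$. We seek $H$ between $U'$ and $U''$. These subspaces form $\mathrm{Gr}_{2\nu}(\mathbb R^{2\mu+2\nu})$.

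By compactness, the tuples $(L_i)$ that admit a solution form a closed set. So we may put the $L_i$ in general position with respect to $U'$ and $U''$, keeping the real ones real. Then $L_i\cap U''_{\mathbb C}$ maps isomorphically onto a $2\mu$-dimensional subspace of $(U''/U')_{\mathbb C}$. Its intersection with $(H/U')_{\mathbb C}$ has the same dimension as $H_{\mathbb C}\cap L_i$.

If there were no solution, the corresponding sets $\Omega_{b_i}$ would cover the real Grassmannian. By Lemma 3.3, the product of the classes $\hat\theta_a$ over the list would vanish. This contradicts Lemma 3.2 and (5). ∎

### 3.2. Approximation of pencils

For a pencil $P(s)=P_0-sP_1$ and a square matrix $\Gamma$, put
$$n(P,\Gamma)=\dim_{\mathbb C}\{V:P_0V=P_1V\Gamma\}.$$
For triangular $\Gamma$ this is the nullity of a block triangular matrix of the kind used in [1–4]. Let $\Gamma_j(\lambda)$ be the Jordan block of order $j$ at $\lambda$.

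Call a pencil *good* if it is strictly equivalent over $\mathbb F$ to $M-sI$, with $M$ carrying $J$. Closures of complex pencil orbits are described in [19]. We need the next statement over both fields, so we prove it.

**Lemma 3.5.** Let $P$ be a $d\times d$ pencil over $\mathbb F$, possibly singular, and let $k\le d$. Suppose that
$$n(P,\Gamma_j(\lambda))\ge W_j(\lambda)\quad\text{for all }\lambda,j.\tag{7}$$
Then $P$ is a limit of good pencils over $\mathbb F$.

*Proof.* Let $L_e$ be the $e\times(e+1)$ Kronecker block with kernel vector $\pi_e=(1,s,\dots,s^e)^T$. Since $P$ is square, its Kronecker form has the same number $r$ of blocks $L_e$ and of blocks $L_e^T$. Let $M-sI$ be its finite regular part. Then
$$n(P,\Gamma_j(\lambda))=rj+\dim\ker(M-\lambda I)^j.\tag{8}$$

*The case $r=0$.* We use the dominance theorem, which holds over $\mathbb C$ and $\mathbb R$ [20]. For nilpotent matrices $N_0,N_1$ of the same order, $N_0$ is a limit of matrices similar to $N_1$ if $\dim\ker N_0^j\ge\dim\ker N_1^j$ for all $j$.

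Fix an eigenvalue $\lambda$ of $J$. Lengthen a longest Jordan block of $J$ at $\lambda$ until the algebraic multiplicity equals that in $M$. This appends ones to the sequence $w_j(\lambda)$. The inequalities (7) persist, because $\dim\ker(M-\lambda I)^j$ increases strictly until it stabilizes. So the $\lambda$-part of $M$ is a limit of matrices with this lengthened structure. Changing the added diagonal entries slightly moves the surplus eigenvalues away from $\lambda$.

Do this for every eigenvalue of $J$, making conjugate choices at conjugate eigenvalues when $\mathbb F=\mathbb R$. Finally, replace the infinite part $I-sN$ by $I-s(N+\varepsilon I)$. The resulting pencils are good and approach $P$.

*The case $r\ge1$.* Write $J\sim J^+\oplus J^-$. Here $J^+$ contains the $r$ longest blocks at each eigenvalue, or all of them if there are fewer. The Weyr numbers of $J^-$ are $\max(w_j(\lambda)-r,0)$.

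As long as $w_j(\lambda)>r$, their partial sums equal $W_j(\lambda)-rj$, and afterwards they are constant. By (7) and (8), they are at most $\dim\ker(M-\lambda I)^j$. By the first case, we may therefore assume that
$$P=(J^--sI)\oplus P',$$
where $P'$ has order $d'$ and has $r$ singular blocks of each kind.

Since $k\le d$, we can extend $J^+$ to a matrix $G$ of order $d'$ by adding distinct real eigenvalues outside the spectrum of $J$. Then $G$ has at most $r$ nonconstant invariant polynomials. It suffices to approximate $P'$ by pencils equivalent to $G-sI$.

Group the regular part of $P'$ with its blocks $L_e$. This writes $P'$ as a direct sum of two pencils, of sizes $\alpha\times(\alpha+r)$ and $(\beta+r)\times\beta$. A generic pencil of either size has only singular blocks, with indices differing by at most one. After another approximation we may assume that
$$P'=\bigoplus_{i=1}^rL_{\epsilon_i}\oplus\bigoplus_{i=1}^rL_{\eta_i}^T,$$
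where the $\epsilon_i$ differ by at most one, and so do the $\eta_i$. Order the two sequences oppositely. Then the numbers $\delta_i=\epsilon_i+\eta_i+1$ differ by at most one and sum to $d'$.

We now use Rosenbrock's theorem [11] in polynomial form. If the degrees of a divisibility chain of $r$ monic polynomials majorize $(\delta_i)$, the chain is the Smith form of a matrix
$$\Phi(s)=\operatorname{diag}(s^{\delta_j})+\Psi(s),\qquad\deg\Psi_{ij}<\delta_j.$$
Every partition of $d'$ into at most $r$ parts majorizes our $(\delta_i)$. So there is such a $\Phi$ over $\mathbb F$ with the same nonconstant invariant polynomials as $G$.

Since $\deg\Phi_{ij}\le\eta_i+\epsilon_j+1$, we can write $\Phi_{ij}=\pi_{\eta_i}^TZ_{ij}(s)\pi_{\epsilon_j}$ with pencils $Z_{ij}$. Form the block Kronecker pencil (compare [21])
$$P'_t=\begin{bmatrix}\bigoplus L_{\epsilon_i}&0\\ t[Z_{ij}]&\bigoplus L_{\eta_i}^T\end{bmatrix}.$$
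A unimodular matrix with last column $\pi_e$ reduces $L_e$ to $[I\ \ 0]$. These reductions show that $P'_t$ is unimodularly equivalent to $I\oplus t\Phi$.

For $t\ne0$, the determinant of $P'_t$ thus has degree $d'$, and its invariant polynomials are those of $G$. Hence $P'_t$ is strictly equivalent to $G-sI$. Letting $t\to0$ finishes the proof. ∎

### 3.3. Construction of the perturbation

*Proof of Theorem 3.1.* We begin with part 1. Take a controllable and observable real triple with $\operatorname{rank}C=p$. Such triples are dense, so it suffices to approximate this one by elements of $\mathcal S_{\mathbb R}(J)$. Put
$$\mathcal Q(s)=[A-sI\ \ B],\qquad N=\ker C\oplus0\subset\mathbb R^{d+m}.$$
For every $z\in\mathbb C$, controllability gives $\dim\ker\mathcal Q(z)=m$, and observability gives $\ker\mathcal Q(z)\cap N_{\mathbb C}=0$. So the image $L(z)$ of this kernel in $\mathbb C^{d+m}/N_{\mathbb C}\cong\mathbb C^{m+p}$ has dimension $m$. It is real when $z$ is real.

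*Step 1: a generalized feedback.* The kernel of $\mathcal Q(s)$ has a real polynomial basis that is independent at every $z$. Its degrees are the controllability indices, which sum to $d$. The $g$ basis vectors of least degree have at most $u$ coefficient vectors in all. Let $U$ be the span of these coefficients modulo $N$. Then $\dim U\le u$, and $\dim(U_{\mathbb C}\cap L(z))\ge g$ for every $z$.

For each eigenvalue $\lambda$ of $J$ with $\operatorname{Im}\lambda\ge0$, take $b_j(\lambda)$ from the table when $w_j(\lambda)>g$. Otherwise put $b_j(\lambda)=g$. Since $w_j(\lambda)$ is nonincreasing in $j$,
$$b_1(\lambda)+\dots+b_j(\lambda)\ge W_j(\lambda)\quad\text{for all }j.\tag{9}$$

Fix $\varepsilon>0$. Apply Lemma 3.4 to the subspaces $L(\lambda+j\varepsilon)$ with $w_j(\lambda)>g$. Let $\mathcal V_\varepsilon\subset\mathbb R^{d+m}$ be the preimage of the resulting $H$. It contains $N$ and has dimension $d$. The square pencil $P_\varepsilon=\mathcal Q|_{\mathcal V_\varepsilon}$ satisfies
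$$\dim\ker P_\varepsilon(\lambda+j\varepsilon)\ge b_j(\lambda)\quad\text{for all }j.\tag{10}$$
When $w_j(\lambda)\le g$, this holds because $H\supset U$.

*Step 2: merging the points.* The matrix $\Gamma_\varepsilon=\Gamma_j(\lambda)+\varepsilon\operatorname{diag}(1,\dots,j)$ has distinct eigenvalues. Diagonalizing it and using (9) and (10) gives $n(P_\varepsilon,\Gamma_\varepsilon)\ge W_j(\lambda)$.

Along a sequence $\varepsilon\to0$, orthonormal bases of $\mathcal V_\varepsilon$ converge to a basis of some $\mathcal V\supset N$. Nullity cannot decrease in the limit. So $P=\mathcal Q|_{\mathcal V}$ satisfies (7) for $\operatorname{Im}\lambda\ge0$. Since $P$ is real, it satisfies (7) for all $\lambda$.

*Step 3: an ordinary feedback.* By Lemma 3.5, $P$ is a limit of good real pencils. Extend them to $\mathbb R^{d+m}$ by keeping $\mathcal Q$ unchanged on a complement of $\mathcal V$. This gives pencils
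$$\mathcal Q_t(s)=R_t-s[E_t\ \ F_t]\longrightarrow\mathcal Q(s)$$
whose restrictions to $\mathcal V$ are good. Here $E_t\to I$ and $F_t\to0$. Define
$$T_t=\begin{bmatrix}E_t&F_t\\0&I\end{bmatrix},\qquad[A_t\ \ B_t]=R_tT_t^{-1},\qquad C_t=CE_t^{-1}.$$
Then $(A_t,B_t,C_t)\to(A,B,C)$, and
$$\mathcal Q_t(s)T_t^{-1}=[A_t-sI\ \ B_t],\qquad T_tN=\ker C_t\oplus0.$$

A good pencil has an invertible leading coefficient. Hence $T_t\mathcal V$ is the graph of a linear map $\mathbb R^d\to\mathbb R^m$. This map vanishes on $\ker C_t$, so it equals $X_tC_t$ for a real $X_t$. Thus $A_t+B_tX_tC_t-sI$ is strictly equivalent to a good pencil, and $A_t+B_tX_tC_t$ carries $J$. This proves part 1.

For part 3, necessity is Lemma 2.2. For sufficiency, repeat the three steps over $\mathbb C$ with $U=0$ and $b_j(\lambda)=w_j(\lambda)$ at every eigenvalue. Use Lemma 3.2 in place of Lemma 3.4.

For part 2, necessity is again Lemma 2.2. For sufficiency, write $m=2\mu$, $p=2\nu$ and $\omega(J)=(2a_i)$, so that $h(J)=(a_i)$. By part 1 with $g=0$, it suffices to show that $(a_i)$ is $(\mu,\nu)$-admissible. When $m=p$, this follows from Lemma 2.3.

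In general, take the star quiver with arrows pointing to the centre, and the dimension vectors $\alpha=(\mu;a_i)$ and $\beta=(\nu;\nu-a_i)$. The least corank of (2) for the sizes $(\mu,\nu)$ is the generic extension dimension $\operatorname{ext}(\alpha,\beta)$. Schofield's formula [14, Theorem 5.4] states that
$$\operatorname{ext}(\alpha,\beta)=\max_{\alpha'}\bigl(-\langle\alpha',\beta\rangle\bigr)=\max_{\beta'}\bigl(-\langle\alpha,\beta'\rangle\bigr).$$
Here the bracket is the Euler form, $\alpha'$ runs over the generic subdimensions of $\alpha$, and $\beta'$ over the generic quotient dimensions of $\beta$. Hence $4\operatorname{ext}(\alpha,\beta)=\operatorname{ext}(2\alpha,2\beta)=0$, as required. ∎

## 4. Changing any main-diagonal block

*Proof of Theorem 1.1.* Take $p=m$. For invertible $T$ and $S$, consider the map
$$(K,T,S)\longmapsto(A,B,C)=(TKT^{-1},\ TES,\ E^TT^{-1}).$$
Its image is the open dense set of triples with $CB$ invertible. Indeed, the preimages of such a triple are obtained by taking $S=CB$, $TE=BS^{-1}$, and any basis of $\ker C$ as the other columns of $T$. Any such basis can be continued to nearby triples, so the map is open. Moreover,
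$$A+BXC=T\bigl(K+E(SX)E^T\bigr)T^{-1}.$$

The set of $K$ for which a suitable $\Delta$ exists is therefore dense, or has interior, exactly when $\mathcal S_{\mathbb F}(J)$ does. It is also semialgebraic or constructible, according to the field. The theorem now follows from Lemmas 2.2 and 2.3 and from Theorem 3.1 with $g=0$. ∎

*Proof of Corollary 1.2.* Let $J$ be the companion matrix of $f$. A real root of multiplicity $e$ contributes $\lceil e/2\rceil$ ones to $h(J)$. A conjugate pair of multiplicity $e$ contributes $e$ ones. So $h(J)$ consists of $(k+\rho)/2$ ones, and it fits $\lfloor m/2\rfloor$.

Now let $k>m^2$. If $f$ divides the characteristic polynomial, the Jordan structure at its roots is one of finitely many, and each has $\sum\omega_i^2\ge k$. Part 3 of Theorem 1.1 excludes all of them for generic $K$. ∎

A list of $t$ ones is $(\mu,\nu)$-admissible whenever $t\le\mu\nu$, since (2) can select $t$ different entries of $X$. So the same proof assigns the factor $f$ to a generic real triple whenever $k+\rho\le2\lfloor m/2\rfloor\lfloor p/2\rfloor$.

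## 5. Applications and examples

*Optimal perturbations.* The real matrices $\Delta$ that produce the factor $f$ form a closed set. For generic real $K$, the inequality of Corollary 1.2 makes this set nonempty, so it has an element of least spectral norm. The real version of the nearness problem in [4] therefore has a solution for quadratically many eigenvalues.

*Dynamic systems.* A Bogdanov–Takens point of order $k$ requires a single Jordan block of order $k$ at zero. For a generic real Jacobian, a real change of one diagonal block produces this structure whenever $k\le\min(d,2\lfloor m/2\rfloor^2)$.

*Entire similarity classes.* Take $g=\omega_1$ in Theorem 3.1, so that $h_g(J)$ is empty. The block then prescribes a real $J$ over $\mathbb R$ whenever
$$\omega_1d<m(m-\omega_1+1).$$
For $\omega_1=1$ this is Wang's inequality $d<m^2$, here for a fixed target. If $k=d$ and $J$ is a sum of $g$ copies of one companion matrix, then $gd\le m^2$ is necessary and $gd<m^2-(g-1)m$ is sufficient. This holds for odd $g$ too.

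*Counting parameters is not enough.* Three Jordan blocks of order two at one eigenvalue have Weyr list $(3,3)$. They impose 18 conditions, yet a block of order 5, with 25 entries, cannot prescribe them. The same block does prescribe the Weyr list $(3,2,2,2,2)$ over $\mathbb C$ when $d\ge11$. A block of order 10 prescribes real targets with Weyr list $(6,4,4,4,4)$ over $\mathbb R$ when $d\ge22$.

*An explicit case.* Let $m=4$ and $d\ge8$, and prescribe four distinct real semisimple double eigenvalues $\lambda_1,\dots,\lambda_4$. All 16 parameters are needed. With the block in the southeast position, define for generic $K$
$$M_i=K_{22}-\lambda_iI-K_{21}(K_{11}-\lambda_iI)^{-1}K_{12},$$
and put $T_i=(M_2-M_i)^{-1}(M_1-M_i)$ for $i=3,4$.

The real matrix $T_3^{-1}T_4$ has a real invariant plane $Y$. Let $Z=T_3Y=T_4Y$. Provided $Y\cap Z=0$, define $\Delta=-M_1$ on $Y$ and $\Delta=-M_2$ on $Z$. Then
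$$(\Delta+M_i)(y-T_iy)=0\qquad(y\in Y,\ i=3,4).$$
So each of the four Schur complements $\Delta+M_i$ has nullity at least two. This shows the role of evenness: a real matrix need not have a real invariant line, but it always has a real invariant plane.

*Limits of the results.* The parity assumption in part 2 of Theorem 1.1 cannot simply be dropped. By [8], for even $m$ and $d=m^2$, some real targets with $m^2$ simple eigenvalues cannot be prescribed over $\mathbb R$, although their Weyr list fits $m$.

There is also no quadratic bound for symmetric $K$ and symmetric $\Delta$. If the complementary principal submatrix is positive definite, interlacing allows at most $m$ negative eigenvalues.

Finally, for distinct real eigenvalues and unrestricted $d$, we have shown that the largest number that can be prescribed lies between $\lfloor m/2\rfloor^2$ and $m^2$. We have not determined its exact value.
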